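\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{The price of an unknown profile in multistage mode estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider locating the center of an isotropic signal from observations with Gaussian noise, collected in $k\ge2$ adaptive stages. The radial profile is monotone, has a fixed height and bounded support, and is Lipschitz near its peak. We determine the exponent $p_k$ for which a budget of $m^{p_k+o(1)}$ is necessary and sufficient for a procedure that does not know the profile to match, at every profile, the best $k$-stage procedure that knows it and has budget $m$. In every fixed dimension, $p_k$ is given by an explicit piecewise linear program, with $p_2=4/3$, $p_3=14/9$ and $p_k=5/2-3/\sqrt{2k}+O(1/k)$. For fully sequential designs the exponent is $5/2$. We also find the $k$-stage minimax exponent over the profiles that contain a jump of size $n^{-\xi}$, where $n$ is the budget. It exceeds $1/2$ exactly when $\xi<1/3$. The lower bounds hold for all designs and estimators, and rest on profiles in which one steep step is hidden among many decoys.
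\end{abstract}

\section{Introduction}

A source at an unknown point $\theta$ emits a signal that decreases with distance, and $n$ readings $Y=f(|X-\theta|)+\varepsilon$ may be taken at freely chosen sites. The profile $f$ is a nuisance parameter. \citet[Section 6]{MBM}, referred to below as MBM, analyze the following plan in dimension one.
\begin{enumerate}
\item Spend part of the budget on a uniform design, and estimate $\theta$ by the midpoint of the window with the largest total response.
\item Spend the rest on an interval of length of order $n^{-\gamma}$ around this estimate, where $\gamma<1/3$, and repeat with a narrower window.
\end{enumerate}
If the peak is a cusp, the error falls from $n^{-1/3}$ to $n^{-(1+\gamma)/3}$. If the peak is smooth, the second stage brings no gain. MBM also show that two stages locate the jump of a step function, of size $n^{-\xi}$, at any polynomial rate with exponent below $2-4\xi$.

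We ask how far such gains can be pushed by any design and any estimator. For a Lipschitz profile of bounded support the answer is elementary: the best rate is $n^{-1/2}$, whatever the number of stages (Remark \ref{rm:lip}). Faster rates must come from steep stretches of the profile. An oracle who knows $f$ can aim each stage at such a stretch, while an experimenter who does not know $f$ must first find one. The question is what this search costs. Three lines of earlier work bear on it.

\noindent(1) Multistage acceleration has been established for change-points \citep{LBM}, for thresholds of monotone functions \citep{TBM} and for maxima of smooth functions \citep{BGZ}. Sequential bounds for the jumps of piecewise constant functions are given by \citet{LP} and \citet{GT}. In these problems the feature on which one zooms in is itself the target. In ours it belongs to the nuisance parameter.

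\noindent(2) Without a choice of design, the center of symmetry is the classical example in which an unknown shape costs nothing to first order. See \citet{Stone} for densities and \citet{DGT} for signals in white noise.

\noindent(3) The closest work concerns uniform versions of this statement for i.i.d.\ samples. \citet{CV} match the known-shape rate, up to logarithms, for mixtures of boundedly many symmetric log-concave densities with a common center. \citet{WG} obtain cost-free adaptation over symmetric unimodal densities with monotone hazard rate. Over all symmetric unimodal densities, \citet[Theorem 1.5]{CV} show that $n$ observations cannot match the known-shape rate for roughly $n^{9/10}$ observations. These results do not involve adaptive sampling.

We determine the exact exponent of the cost for every number of stages $k\ge2$. The setting is that of Gaussian errors and monotone profiles with fixed height and bounded support that are Lipschitz near the peak. To match an oracle with $m$ observations at all such profiles, one needs about $m^{4/3}$ observations when both sides use two stages, $m^{14/9}$ when both use three, and $m^{5/2}$ when both are fully sequential. The general formula is stated in Section \ref{sec:gen}. Section \ref{sec:proc} gives a procedure that attains it, and Section \ref{sec:hide} constructs the profiles that prevent any improvement. Section \ref{sec:jump} places the faint jump of MBM inside their isotropic model and finds the minimax exponent. Proofs are in the Appendix.

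\section{Problem formulation and general results}\label{sec:gen}

Fix a dimension $d\ge1$. A design point $X\in\R^d$ yields the response
\begin{equation}\label{eq:model}
Y=f(|X-\theta|)+\varepsilon,\qquad |\theta|\le1/8,
\end{equation}
where $|\cdot|$ is the Euclidean norm and the errors are independent $N(0,1)$. Let $\F$ be the class of nonincreasing functions $f:[0,\infty)\to[0,1]$ with $f(0)=1$ and $f(1)=0$ that are $1$-Lipschitz on $[0,1/2]$. It contains cusps, such as $(1-r)^+$, and smooth peaks, such as $(1-r^2)^+$. Here $x^+=\max(x,0)$. The \emph{drop} of $f$ on an interval $I=[u,v]$ is $f[I]=f(u)-f(v)$.

A \emph{$k$-stage procedure of size $n$} takes at most $n$ observations in $k$ batches and returns an estimate $\hat\theta$. The size and the design of each batch may depend on earlier batches and on external randomization. The value $k=\infty$ refers to fully sequential procedures. The oracle's accuracy $e_k(m,f)$ is the infimum of those $h$ for which some $k$-stage procedure of size $m$, which may depend on $f$, satisfies
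\[
P_{f,\theta}(|\hat\theta-\theta|\le h)\ge2/3\quad\text{for all }|\theta|\le1/8 .
\]

For $2\le k<\infty$ and $y\ge0$, put
\begin{align}
\phi_y(z)&=\max\Big\{0,\ \frac{k-1-y}{3k-3},\ \frac{k-1-y+\min(z,1/2)}{3k-1}\Big\},\label{eq:phi}\\
c_y(z,z')&=z'-z+\min\big\{z^++(z')^+,\ 2\phi_y(z')\big\}.\label{eq:cost}
\end{align}
Note that $0\le\phi_y\le1/3$. Define
\begin{equation}\label{eq:beta}
\beta_k=\inf_{y\ge0}\ \inf_{-y=z_0\le z_1\le\dots\le z_k=1/2}\ \max_{1\le j\le k}c_y(z_{j-1},z_j),
\qquad \beta_\infty=\frac25 .
\end{equation}

\begin{thm}\label{th:main}
Consider model \eqref{eq:model}, and fix $k$ with $2\le k\le\infty$.
\begin{itemize}
\item[(a)] If $0<\beta<\beta_k$, there are $k$-stage procedures $\hat\theta_n$ of size $n$, not depending on $f$, such that
\[
\inf_{f\in\F,\ \theta}P_{f,\theta}\big(|\hat\theta_n-\theta|\le e_k(n^\beta,f)\big)\to1 .
\]
\item[(b)] If $\beta>\beta_k$, there is $\eta>0$ such that every sequence of $k$-stage procedures of size $n$, not depending on $f$, satisfies
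\[
\liminf_{n\to\infty}\ \sup_{f\in\F,\ \theta}P_{f,\theta}\big(|\hat\theta_n-\theta|>n^\eta\, e_k(n^\beta,f)\big)\ge\frac12 .
\]
\end{itemize}
\end{thm}

The proof is given in Sections \ref{pf:main} and \ref{pf:seq}. The exponent in the abstract is $p_k=1/\beta_k$. Its values follow from the next result, proved in Section \ref{pf:values}.

\begin{prop}\label{pr:values}
We have $\beta_2=3/4$, $\beta_3=9/14$, and $2/5<\beta_k\le2/3$ for $3\le k<\infty$. As $k\to\infty$,
\[
\beta_k=\frac25+\frac{6\sqrt2}{25\sqrt k}+O(1/k),\qquad\text{so that}\qquad p_k=\frac52-\frac3{\sqrt{2k}}+O(1/k).
\]
\end{prop}

The variables in \eqref{eq:beta} have a simple meaning. The oracle and the experimenter tie at accuracy $n^{-y-1/2}$. The oracle has accuracy $n^{-y-z_j}$ after stage $j$, and that stage costs about $n^{c_y(z_{j-1},z_j)}$ observations. The two terms of the minimum in \eqref{eq:cost} correspond to two features that the oracle can use. One is a ramp of slope $n^y$, which the experimenter can also see. The other is a steeper step of height $n^{-\phi_y(z_j)}$, which is just too small for the experimenter to exploit.

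To prove that no other feature does better, we need to know what a fast oracle rate implies about $f$. A dyadic number is an integer power of $2$, and a dyadic interval has the form $[ih,(i+1)h]$ with $h$ dyadic and $i\ge0$ an integer.

\begin{lem}\label{lm:oracle}
Fix $k<\infty$ and a dyadic $h_0\le1/(8\sqrt d)$. There is $c>0$ with the following property. For all $f\in\F$ and $m\ge2$ there are dyadic numbers $h_0\ge h_1\ge\dots\ge h_k$ such that $h_j\ge ch_{j-1}/m$ and $e_k(m,f)\ge h_k/4$. Moreover, whenever $h_j<h_{j-1}$, some dyadic interval of length $h_{j-1}$ contains $K_j\ge1$ dyadic intervals of length $h_j$, each with drop at least $\delta_j$, where
\begin{equation}\label{eq:feature}
mK_j\delta_j^2\,h_j/h_{j-1}\ge c/\log m .
\end{equation}
\end{lem}

The proof is in Section \ref{pf:oracle}. For finite $k$, the argument for Theorem \ref{th:main} now has two parts.
\begin{enumerate}
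\item[I.] \emph{Sufficiency.} Lemma \ref{lm:oracle} attaches a window and a collection of steps to each stage of the oracle. Theorem \ref{th:chain} shows that either our procedure beats the oracle by using them, or the stage costs at least \eqref{eq:cost}.
\item[II.] \emph{Necessity.} Given a path in \eqref{eq:beta}, Theorem \ref{th:hide} supplies profiles that contain all the required features. The oracle follows the path by means of Lemma \ref{lm:compare}.
\end{enumerate}

\begin{rmk}\label{rm:lip}
With one uniform stage on $[-2,2]^d$, the ratio $\sum X_iY_i/\sum Y_i$ has error $O_p(n^{-1/2})$ uniformly over $\F$. Indeed, $E[(X-\theta)Y]=0$ by symmetry, and $EY$ is bounded away from zero. If $f$ is Lipschitz on all of $[0,\infty)$, then \eqref{eq:kl} applied to two centers shows that no sequential design improves on this order. For such profiles, the acceleration found by MBM therefore reflects their criterion and not the information in the experiment.
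\end{rmk}

\section{Zooming in at all levels}\label{sec:proc}

We describe the procedure for $d=1$ and an arbitrary nonincreasing profile $g:[0,\infty)\to[0,1]$. For $d>1$ it is run on each coordinate axis. Along an axis, the data follow the one-dimensional model, centered at the corresponding coordinate of $\theta$, with profile
\begin{equation}\label{eq:axis}
g(r)=f\big(\sqrt{r^2+\varrho^2}\big),
\end{equation}
where $\varrho\le1/8$ is the distance from $\theta$ to the axis. An interval $I\subset[1/2,1]$ has an \emph{image} $I'\subset[3/8,1]$, with $g[I']=f[I]$ and $|I|\le|I'|\le2|I|$.

For $r\ge1/8$, the mean response at the point $\pm r$ is $\mu_\pm(r)=g(r\mp\theta)$. The two flanks $\mu_+$ and $\mu_-$ are thus monotone curves that differ by a shift of $2\theta$. Fix a positive integer $A$, let $G=n^{-A}\Z$, and let $\I$ be the family of subintervals of $[1/8,2]$ with distinct endpoints in $G$.

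In a \emph{round}, for each sign, we draw $R_1,\dots,R_n$ independently from a density $q_\pm$ and observe $Y_i$ at $\pm R_i$. For $I\in\I$ put
\[
\hat\mu_\pm(I)=\frac1{n|I|}\sum_{i=1}^n\frac{Y_i1\{R_i\in I\}}{q_\pm(R_i)},\qquad
\rho_\pm(I)=\frac{\log n}{(n|I|\inf_Iq_\pm)^{1/2}} .
\]
If $\rho_\pm(I)\le1$, let $\underline\mu_\pm(I)$ and $\overline\mu_\pm(I)$ be $\hat\mu_\pm(I)-\rho_\pm(I)$ and $\hat\mu_\pm(I)+\rho_\pm(I)$, truncated to $[0,1]$. Otherwise set them to $0$ and $1$. Call the round \emph{accurate} if, for both signs and all $I\in\I$, these two numbers enclose the average of $\mu_\pm$ over $I$ and lie within $2\rho_\pm(I)$ of it. The estimate from the round is
\begin{equation}\label{eq:est}
\hat\theta=\tfrac12\min\big\{t\in G:\ \underline\mu_-(I)>\overline\mu_+(I+t)\text{ for some }I\text{ with }I,\,I+t\in\I\big\},
\end{equation}
or $0$ if the set is empty. Comparing reflected intervals in this way is the idea of the estimator of \citet{CV}.

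We say that a round has \emph{intensity $D$ at an interval $J$} if, for both signs and all $r$ within distance $4|J|$ of $J$,
\[
r\pm\theta\in[1/8,2]\qquad\text{and}\qquad nq_\pm(r\pm\theta)\ge D\log^3n .
\]

\begin{lem}\label{lm:compare}
A round is accurate with probability $1-o(1)$, uniformly in $g$, $\theta$ and $q_\pm$. Suppose that an accurate round has intensity $D$ at $J$, where $|J|\ge2n^{-A}$, $g[J]\ge H>0$ and $D|J|H^2\ge1$. Then, for $n$ larger than an absolute constant,
\[
|\hat\theta-\theta|\le\max\big\{|J|/(D|J|H^2)^{1/2},\ n^{-A}\big\}.
\]
\end{lem}

The proof is in Section \ref{pf:compare}. Now fix $2\le k<\infty$, take $A=k+2$, and let $\Lambda$ be the set of dyadic numbers in $[n^{-k},1]$. The procedure consists of $k$ rounds.
\begin{enumerate}
\item In the first round, $q_+$ and $q_-$ are uniform on $[0,2]$.
\item After each round but the last, form from that round the monotone confidence bands, in the spirit of \citet{Du},
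\[
L_\pm(r)=\max_{I\subset[r,\infty)}\underline\mu_\pm(I),\qquad U_\pm(r)=\min_{I\subset(-\infty,r]}\overline\mu_\pm(I).
\]
An empty maximum is $0$ and an empty minimum is $1$. Give the next density the component
\begin{equation}\label{eq:spread}
\frac1{2|\Lambda|}\sum_{\ell\in\Lambda}\frac{L_\pm(r-\ell)-L_\pm(r+\ell)}{2\ell},
\end{equation}
whose mass is at most $1/2$.
\item Before the last round, also choose for each $\ell\in\Lambda$ two points $r_+,r_-\in G\cap[1/4,9/8]$ that maximize
\begin{equation}\label{eq:overlap}
\min_\pm L_\pm(r_\pm-\ell)-\max_\pm U_\pm(r_\pm+\ell).
\end{equation}
Add to $q_\pm$ a mass $1/(2|\Lambda|)$, spread uniformly on $[r_\pm-11\ell,r_\pm+11\ell]$.
\item Spread any unused mass uniformly on $[0,2]$. Report the estimate \eqref{eq:est} from the last round.
\end{enumerate}
Step 2 zooms in on the crossings of all levels at once, and Step 3 concentrates on the steepest stretch that has been certified. The procedure uses $2dkn$ observations. Replacing $n$ by $\lfloor n/(2dk)\rfloor$ gives a procedure of size $n$ and changes none of the exponents below.

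\begin{thm}\label{th:chain}
Let $2\le k<\infty$, and let $f_n\in\F$ and $|\theta_n|\le1/8$ be arbitrary. Suppose that there is a chain of intervals $[1/2,1]\supset I_1\supset\dots\supset I_k$, depending on $n$, with $|I_1|\le2^{-12}$ and
\[
|I_j|=n^{-s_j+o(1)},\qquad f_n[I_j]\ge n^{-b_j+o(1)},
\]
where $b_j<1/3$ for $j<k$. Put $\sigma_0=0$ and
\[
\sigma_j=\min\{s_j-b_j,\ \sigma_{j-1}+1-3b_j\}\quad(1\le j<k),\qquad \tau=\sigma_{k-1}+1-2b_k .
\]
Then, with probability tending to one, the procedure has error at most $n^{-\alpha+o(1)}$, where
\begin{equation}\label{eq:alpha}
\alpha=\max\Big\{\sigma_{k-1}+\frac12,\ \min\Big(\tau,\frac{\tau+s_k}2\Big)\Big\}.
\end{equation}
\end{thm}

The proof is in Section \ref{pf:chain}, and applies equally along subsequences. The procedure does not know the chain. Every $f\in\F$ drops by at least $1/2$ on $[1/2,1]$, so a chain with all $s_j=b_j=0$ always exists. Hence the error is always at most $n^{-1/2+o(1)}$, with probability tending to one.

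\section{Steep steps hidden among decoys}\label{sec:hide}

A ramp of constant height and width $n^{-y}$ allows accuracy of order $n^{-y-1/2}$ at best. The next result shows that steeper steps can be added to it without giving the experimenter a better exponent.

\begin{thm}\label{th:hide}
Fix $2\le k<\infty$, $y\ge0$, and pairs $(b_l,z_l)$, $1\le l\le p$, with
\[
\phi_y(z_l)<b_l<\min(z_l,1/2),\qquad z_l\le\infty .
\]
Let $\mathcal G_n$ be the set of $f\in\F$ with the following features inside $[1/2,1]$:
\begin{itemize}
\item an interval of length at most $n^{-y}$ with drop at least $1/(p+1)$;
\item for each $l$, an interval of length at most $n^{-y-z_l}$ with drop at least $n^{-b_l}/(p+1)$, or a jump of at least that size if $z_l=\infty$.
\end{itemize}
Let $\Delta=n^{-y-1/2}/\log n$. Every sequence of $k$-stage procedures of size $n$, not depending on $f$, satisfies
\[
\liminf_{n\to\infty}\ \sup_{f\in\mathcal G_n,\ \theta}P_{f,\theta}\big(|\hat\theta_n-\theta|\ge\Delta/2\big)\ge1/2 .
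\]
\end{thm}

The proof is in Section \ref{pf:hide}. Each steep step is placed among about $n^{b_l}$ decoys of the same height, whose slope is of order $n^y$. The first $k-1$ stages cannot tell the step from its decoys, and the last stage cannot sample all of them densely enough. Staircases with random steps also underlie the lower bound of \citet{CV}. Averaging over the position of one exceptional item is familiar from bandit lower bounds \citep{ACFS}. The further device needed here is a reference experiment in which the position of a step is revealed to a prescribed precision at each stage.

\begin{rmk}
The two-stage example is easy to describe if small powers of $n$ are ignored. Take a ramp of width $n^{-1/4}$, followed by $n^{1/4}$ steps of height $n^{-1/4}$ and width $n^{-1/2}$, and turn one step into a jump. The experimenter cannot beat $n^{-3/4}$. An oracle with only $m=n^{3/4}$ observations obtains accuracy $(n^{-1/4}/m)^{1/2}=n^{-1/2}$ from the ramp. A second stage at the jump divides this by $mn^{-1/2}$, which also gives $n^{-3/4}$.
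\end{rmk}

\section{Mode estimation with a faint jump}\label{sec:jump}

For $\xi>0$, let $\F_n(\xi)$ be the set of $f\in\F$ that have a jump of size at least $n^{-\xi}$. The radius and the level of the jump are unknown. Put
\[
\alpha_k(\xi)=
\begin{cases}
k-(3k-1)\xi,&0<\xi\le1/4,\\
\frac12+(k-1)(1-3\xi),&1/4\le\xi\le1/3,\\
\frac12,&\xi\ge1/3 .
\end{cases}
\]
For every $\xi$, this is the largest of the three expressions.

\begin{thm}\label{th:jump}
Consider model \eqref{eq:model}, and fix $2\le k<\infty$ and $\xi>0$. If $\alpha<\alpha_k(\xi)$, the procedure of Section \ref{sec:proc}, which does not use $\xi$, satisfies
\[
\sup_{f\in\F_n(\xi),\ \theta}P_{f,\theta}\big(|\hat\theta_n-\theta|>n^{-\alpha}\big)\to0 .
\]
If $\alpha>\alpha_k(\xi)$, the lower limit of this supremum is at least $1/2$ for every sequence of $k$-stage procedures of size $n$ that do not depend on $f$.
\end{thm}

The proof is in Section \ref{pf:jump}. When $f$ is known and $\xi<1/2$, applying Lemma \ref{lm:compare} $k$ times at the jump gives every exponent below $k(1-2\xi)$. For $k=2$ this is the value $2-4\xi$ that MBM approach for a step function. Inside an unknown monotone profile, the best two-stage exponent is instead
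\[
\max\{2-5\xi,\ 3/2-3\xi,\ 1/2\}.
\]
For $\xi\ge1/3$, no fixed number of stages improves on the parametric exponent.

\section{Conclusions}

\noindent\emph{Nuisance parameters.} In most examples of MBM, estimating the nuisance parameters leaves no trace in the limit distribution. Theorem \ref{th:main} shows that for an unknown monotone profile even the rate is lost, and identifies the budget that restores it. The statement is uniform over $\F$. Like the faint signal of MBM, the least favorable profiles depend on $n$, and we make no claim of failure at a single fixed profile.

\smallskip\noindent\emph{The exponent $5/2$.} A sequential oracle with $m$ observations can gain of order $m$ binary digits at a tall ramp, and can then use a jump of height about $m^{-1/2}$. To find that jump, the experimenter must follow $m^{1/2}$ levels through $m$ digits each, at a cost of $m$ observations per digit.

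\smallskip\noindent\emph{Scope.} The Lipschitz condition keeps the steep features away from the center. We have not determined whether the exponents change without it. We have also not treated the one-stage problem, logarithmic factors, or the boundary case $\beta=\beta_k$.

\appendix
\section{Proofs}

Constants $c,C>0$ may depend on $d$, $k$ and the fixed exponents, and $n$ is taken large. We use three standard information bounds. Run one procedure in two Gaussian experiments $P$ and $Q$. In each, the mean of a response is a function of the stage, the design point and some latent variables, which have the same law in both. Let $\Sigma$ be the sum, over all observations, of the squared differences between the two means. The chain rule and Pinsker's inequality give
\begin{equation}\label{eq:kl}
\KL(Q,P)=\tfrac12E_Q\Sigma,\qquad \TV(P,Q)\le\tfrac12(E_Q\Sigma)^{1/2}.
\end{equation}
Stopping just before the running sum exceeds $\kappa>0$, and applying \eqref{eq:kl}, gives
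\begin{equation}\label{eq:stop}
\TV(P,Q)\le Q(\Sigma>\kappa)+\tfrac12\sqrt\kappa .
\end{equation}
Finally, by data processing, every event $E$ satisfies
\begin{equation}\label{eq:fano}
P(E)\log\{1/Q(E)\}\le\KL(P,Q)+\log2 .
\end{equation}

\subsection{Proof of Lemma \ref{lm:oracle}}\label{pf:oracle}

For dyadic $h'\le h$, let
\[
V(h,h')=\frac{h'}h\max_{|I|=h}\ \sum_{I'\subset I,\ |I'|=h'}f[I']^2,
\]
where all intervals are dyadic. Then $V(h,h')\le h'/h$, and $V(h,2h')\le4V(h,h')$ if $2h'\le h$. For a small constant $c_0$, let $h_j$ be the largest dyadic number not exceeding $h_{j-1}$ with $mV(h_{j-1},h_j)\le c_0$.

If $h_j<h_{j-1}$, then $mV(h_{j-1},2h_j)>c_0$. Hence $h_j/h_{j-1}>c_0/(2m)$ and $mV(h_{j-1},h_j)>c_0/4$. Order the drops in the maximizing interval as $\delta_{(1)}\ge\delta_{(2)}\ge\cdots$. Then
\[
\sum_i\delta_{(i)}^2\le\{1+\log(h_{j-1}/h_j)\}\max_KK\delta_{(K)}^2,
\]
which gives \eqref{eq:feature}.

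It remains to bound $e_k$. Let $\theta$ be uniform on $[0,h_0]^d$, and let $\theta^{(j)}$ be the lower corner of the dyadic cube of side $h_j$ that contains it. Let $P$ be the true experiment, and let $Q$ be the experiment in which stage $j$ is generated with center $\theta^{(j)}$. Under $Q$, given $\theta^{(j-1)}$, the earlier data and the design of stage $j$, the center $\theta$ is uniform on a cube of side $h_{j-1}$.

Condition in this way and fix a design point $x$. The variable $|x-\theta|$ ranges over an interval of length at most $\sqrt d\,h_{j-1}$. Its density is at most $2d/h_{j-1}$, because the part of a sphere inside a cube has no more area than the surface of the cube. Also,
\[
\{f(|x-\theta|)-f(|x-\theta^{(j)}|)\}^2\le C\sum f[I']^2,
\]
where the sum runs over the boundedly many dyadic intervals of length $h_j$ within distance $\sqrt d\,h_j$ of $|x-\theta|$. Each $I'$ enters with probability at most $Ch_j/h_{j-1}$. Those that can enter lie in boundedly many dyadic intervals of length $h_{j-1}$. The conditional expectation is therefore at most $CV(h_{j-1},h_j)\le Cc_0/m$.

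Thus $E_Q\Sigma\le Cc_0$, and \eqref{eq:kl} gives $\TV(P,Q)<1/6$ for small $c_0$. Under $Q$, given all the data and $\theta^{(k)}$, the center is uniform on a cube of side $h_k$. So $Q(|\hat\theta-\theta|\le h_k/4)\le1/2$, and the same event has $P$-probability less than $2/3$. \qed

\subsection{Proof of Lemma \ref{lm:compare}}\label{pf:compare}

The variable $Z=Y1\{R\in I\}/(|I|q_\pm(R))$ has mean equal to the average of $\mu_\pm$ over $I$. For $i\ge2$ it satisfies $E|Z|^i\le C^i\,i!\,(|I|\inf_Iq_\pm)^{1-i}$. If $\rho_\pm(I)\le1$, Bernstein's inequality bounds the probability of a deviation larger than $\rho_\pm(I)$ by $2\exp(-c\log^2n)$. Since $|\I|\le4n^{2A}$, the first claim follows.

Suppose that the round is accurate. The average of $\mu_-$ over $I$ minus that of $\mu_+$ over $I+t$ equals
\begin{equation}\label{eq:diff}
\frac1{|I|}\int_{I+\theta}\{g(r)-g(r+t-2\theta)\}\,dr .
\end{equation}
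This is not positive if $t\le2\theta$. So every $t$ in the set in \eqref{eq:est} exceeds $2\theta$.

Write $J=[u,v]$ and $\ell=|J|$, and let $\eta$ be the asserted bound, so that $\eta\le\ell$. Choose $t\in G$ with $\eta\le t-2\theta\le2\eta$. Let $I\in\I$ be the smallest interval with $I+\theta\supset[u-\ell,v]$, so that $2\ell\le|I|\le3\ell$. Now
\[
\int_{u-\ell}^{v}\{g(r)-g(r+\eta)\}\,dr=\int_{u-\ell}^{u-\ell+\eta}g-\int_v^{v+\eta}g\ \ge\ \eta H .
\]
Hence \eqref{eq:diff} is at least $\eta H/(3\ell)\ge(D\ell)^{-1/2}/3$. Both $I+\theta$ and $I+t-\theta$ lie within $4\ell$ of $J$, so
\[
2\rho_-(I)+2\rho_+(I+t)\le4(2D\ell\log n)^{-1/2}.
\]
For large $n$, this $t$ therefore belongs to the set in \eqref{eq:est}, and $\theta<\hat\theta\le\theta+\eta$. \qed

\subsection{Proof of Theorem \ref{th:chain}}\label{pf:chain}

It suffices to treat one axis, with the profile \eqref{eq:axis} and the images $I_j'$. We work on the event that all rounds are accurate. On this event $L_\pm\le\mu_\pm\le U_\pm$ on $[1/8,\infty)$. Choose $H_j=n^{-b_j+o(1)}$ with $H_j\le g[I_j']$. Let $N=n/\log^5n$ and define
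\[
D_1=N,\qquad \ell_j=\max\{|I_j'|,\ 1/(D_jH_j^2)\},\qquad D_{j+1}=NH_j/\ell_j .
\]
By induction, $H_j/\ell_j=n^{\sigma_j+o(1)}$ for $j<k$, and $\ell_j\ge N^{-j}$. Also $\ell_1\le2^{-11}$.

We have $\ell_{j+1}\le\ell_j$ whenever $NH_jH_{j+1}^2\ge1$. This holds for $j+1<k$, and for $j+1=k$ if $b_k<1/4$. If $b_k\ge1/4$, then $\tau\le\sigma_{k-1}+1/2$, so the second term in \eqref{eq:alpha} is redundant and we discard $I_k$. Enlarge the remaining $I_j'$ to nested intervals $J_j\subset[3/8,1]$ of lengths $\ell_j$.

\emph{Round $j$ has intensity $D_j$ at $J_j$.} This is clear for $j=1$. Assume it for some $j<k$, and write $J_j=[u,v]$. Each of the intervals $[u-\ell_j,u]\pm\theta$ and $[v,v+\ell_j]\pm\theta$ contains a member of $\I$ of length at least $\ell_j/2$. Since $D_j\ell_jH_j^2\ge1$, this member has $\rho_\pm\le H_j/8$. Hence
\begin{equation}\label{eq:bands}
L_\pm(u-\ell_j\pm\theta)\ge g(u)-H_j/4,\qquad U_\pm(v+\ell_j\pm\theta)\le g(v)+H_j/4 .
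\end{equation}
Take $\ell\in\Lambda$ with $6\ell_j\le\ell<12\ell_j$. If $r$ is within $4\ell_j$ of $J_j$, then $r-\ell\le u-\ell_j$ and $r+\ell\ge v+\ell_j$. By \eqref{eq:spread}, \eqref{eq:bands} and $|\Lambda|\le C\log n$, the next round has
\[
nq_\pm(r\pm\theta)\ge\frac{nH_j}{8\ell|\Lambda|}\ge D_{j+1}\log^3n .
\]
As $J_{j+1}\subset J_j$, the induction is complete.

\emph{The second term in \eqref{eq:alpha}.} If $I_k$ was retained, Lemma \ref{lm:compare} bounds the error by $\{\ell_k/(D_kH_k^2)\}^{1/2}$, which exceeds $n^{-A}$. Here $D_kH_k^2=n^{\tau+o(1)}$ and $\ell_k=n^{-\min(s_k,\tau)+o(1)}$, as required.

\emph{The first term.} Take $j=k-1$ and $\ell$ as above. By \eqref{eq:bands}, grid points of $J_j\pm\theta$ give \eqref{eq:overlap} a value of at least $H_j/2$. The maximizers $r_\pm$ therefore do so too. Let $J^\pm$ be the interval with midpoint $r_\pm\mp\theta$ and length $2\ell$. The value of $g$ at either left endpoint exceeds its value at either right endpoint by at least $H_j/2$. So $J^+$ and $J^-$ intersect, and $g[J^+]\ge H_j/2$.

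Every point within $8\ell$ of $J^+$ is then within $11\ell$ of both midpoints, and $11\ell<1/8$. By Step 3, the last round has intensity $2N/\ell$ at $J^+$. Since $NH_j^2\ge1$, Lemma \ref{lm:compare} bounds the error by $2\ell/(\sqrt NH_j)=n^{-\sigma_{k-1}-1/2+o(1)}$. \qed

\subsection{Proof of Theorem \ref{th:hide}}\label{pf:hide}

\emph{A random profile.} Let $f=1$ on $[0,1/2]$. Split $[1/2,1]$ into $p+1$ equal zones, across each of which $f$ drops by $1/(p+1)$. In the first zone, the whole drop is linear on an interval of length $n^{-y}/(2p+2)$. The other zones correspond to the pairs $(b_l,z_l)$ and are constructed independently. We describe one of them and omit the index $l$.

Divide the zone into $M=\lfloor n^b\rfloor$ equal cells, and call their length $4\ell_0$. Draw independent points $r_i$, uniform on the second quarter of cell $i$. In cell $i$, let $f$ fall linearly by $1/\{(p+1)M\}$ on $[r_i,r_i+w]$, where $w=\ell_0n^{-y}$, and let it be constant on either side. Finally draw a uniform index $\iota$ and reduce the width of step $\iota$ to $w^*=n^{-y-z}$, with $w^*=0$ if $z=\infty$. Put $v=\max(w^*,\Delta)$. Since $b<\min(z,1/2)$, we have $v=o(w)$. The resulting $f$ lies in $\mathcal G_n$.

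\emph{Reduction to a count.} Compare the centers $0$ and $(\Delta,0,\dots,0)$. It suffices to show that the total variation distance tends to zero. By \eqref{eq:stop}, this follows if $\Sigma\to0$ in probability under the center $0$.

With its $p$ exceptional steps removed, $f$ is $Cn^y$-Lipschitz. An exceptional step changes the difference of means only if $\big||X|-r_\iota\big|\le2v$, and then by at most $\Delta/(vM)$. Let $T_i$ count the design points with $\big||X|-r_i\big|\le2v$. Then
\begin{equation}\label{eq:Sigma}
\Sigma\le\frac C{\log^2n}+C\sum_{\text{zones}}T_\iota\,\frac{\Delta^2}{v^2M^2}.
\end{equation}
We bound the term of one zone, conditionally on the other zones. From now on the center is $0$.

Choose $\gamma\ge0$ such that
\begin{equation}\label{eq:gamma}
\gamma>1-3b,\qquad (k-1)\gamma\le y,\qquad (k-1)\gamma<y+2b-\min(z,1/2).
\end{equation}
If $b>1/3$, take $\gamma=0$. Otherwise, $b>\phi_y(z)$ shows that any $\gamma$ slightly above $1-3b$ will do. Put
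\[
\lambda=\lfloor n^\gamma\rfloor,\qquad \ell_j=\ell_0\lambda^{-j},\qquad B=\frac{n\log n}M,\qquad t_n=\frac{Bv\log n}{\ell_{k-1}} .
\]
Then $\ell_{k-1}\ge w$. Moreover,
\[
t_n\frac{\Delta^2}{v^2M^2}=n^{(k-1)\gamma-y-2b+\min(z,1/2)+o(1)}\to0 .
\]
So it remains to show that $T_\iota\le t_n$ with probability tending to one.

\emph{The reference experiments.} Consider the joint law of the $r_i$, the responses of the first $k-1$ stages, and the design points of all $k$ stages. Let $P_i$ be this law given $\iota=i$, and let $P$ be the law when no step of the zone is narrowed. Partition the range of $r_i$ into intervals of length $\ell_j$, and let $r_i^{(j)}$ be the left endpoint of the one that contains $r_i$. These partitions are nested. Let $Q_i$ agree with $P$, except that at stage $j\le k-1$ step $i$ is replaced by a jump of the same height at $r_i^{(j)}$.

Under $Q_i$, for $j\le k$, the point $r_i$ is uniform on an interval of length $\ell_{j-1}$, given $r_i^{(j-1)}$, the earlier data and the design of stage $j$.

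Let $N_i$ count the design points with $|X|$ in cell $i$. Truncate the procedure, by stopping it when it is about to place more than $B$ such points. This does not change the probability of any event contained in $\{N_i\le B\}$. At stage $j\le k-1$, the mean under $Q_i$ differs from that under $P_i$, or under $P$, by at most $1/M$. It differs only at points of cell $i$ with $\big||X|-r_i\big|\le\ell_j$. For each point, this has conditional $Q_i$-probability at most $2/\lambda$. So in both comparisons the truncated procedure satisfies
\[
E_{Q_i}\Sigma\le\frac{2B}{M^2\lambda}=n^{1-3b-\gamma+o(1)}\to0 .
\]
By \eqref{eq:kl}, the laws $P$, $P_i$ and $Q_i$ agree up to $o(1)$ on events contained in $\{N_i\le B\}$, uniformly in $i$.

Every point counted by $T_i$ lies in cell $i$. Each point of that cell is counted with conditional $Q_i$-probability at most $4v/\ell_{k-1}$. Markov's inequality gives $Q_i(N_i\le B,\ T_i>t_n)\le4/\log n$. Therefore
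\[
P_i(T_i\le t_n)\ge Q_i(N_i\le B,\ T_i\le t_n)-o(1)\ge Q_i(N_i\le B)-o(1)\ge P(N_i\le B)-o(1).
\]
Since $\sum_iN_i\le n$, the average of $P(N_i>B)$ over $i$ is at most $n/(MB)=1/\log n$. Averaging the last display over $i$ completes the proof. \qed

\subsection{Proof of Theorem \ref{th:jump}}\label{pf:jump}

For the upper bound, take arbitrary $f_n\in\F_n(\xi)$ and $\theta_n$. The exponent $1/2$ is always available, so let $\xi<1/3$. Apply Theorem \ref{th:chain} with all $I_j$ equal to an interval of length $n^{-k}$ in $[1/2,1]$ that carries the jump. Then $\sigma_{k-1}=(k-1)(1-3\xi)$ and $\tau=k-(3k-1)\xi\le s_k$. So \eqref{eq:alpha} equals $\alpha_k(\xi)$.

For the lower bound, choose $y$ with $\alpha_k(\xi)<y+1/2<\alpha$. Then $y>0$ and $\phi_y(\infty)<\xi$. Apply Theorem \ref{th:hide} with the single pair $(b,\infty)$, where $\phi_y(\infty)<b<\min(\xi,1/2)$. For large $n$ we have $\mathcal G_n\subset\F_n(\xi)$ and $\Delta/2>n^{-\alpha}$. \qed

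\subsection{Proof of Proposition \ref{pr:values}}\label{pf:values}

Write $\bar c(z,z')=z'-z+z^++(z')^+$ for the cost of using the ramp, and note that
\begin{equation}\label{eq:ramp}
\bar c(z,z')\ge2z'-\min(z,0).
\end{equation}
For $k\le3$ we prove a slightly stronger lower bound than is needed here, for use in Section \ref{pf:main}.

\begin{lem}\label{lm:small}
Let $k\in\{2,3\}$, $\beta<1$, $y\ge0$ and $-y=z_0\le\dots\le z_k=1/2$. Suppose that $c_y(z_{k-1},z_k)\le\beta$, and that each $j<k$ satisfies
\begin{equation}\label{eq:relaxed}
\bar c(z_{j-1},z_j)\le\beta\qquad\text{or}\qquad z_j-z_{j-1}+(k-1-y)^+/3\le\beta .
\end{equation}
Then $\beta\ge3/4$ if $k=2$, and $\beta\ge9/14$ if $k=3$.
\end{lem}

\begin{proof}
By \eqref{eq:ramp}, $\bar c(z_{k-1},1/2)\ge1$. Hence
\begin{equation}\label{eq:last}
z_{k-1}\ge1/2+2\phi_y(1/2)-\beta .
\end{equation}

Let $k=2$, so that $\phi_y(1/2)$ is at least $(1-y)/3$ and at least $(3/2-y)/5$. Under the second alternative in \eqref{eq:relaxed}, $z_1\le\beta-y-(1-y)/3$. With the first bound on $\phi_y$, \eqref{eq:last} gives $2\beta\ge3/2$. Under the first alternative, $z_1\le(\beta-y)/2$. Averaging the two bounds on $\phi_y$ with weights $3/8$ and $5/8$ gives $2\phi_y(1/2)\ge5/8-y/2$. Then \eqref{eq:last} gives $3\beta/2\ge9/8$.

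Let $k=3$. Since $2\phi_y(1/2)\ge(5/2-y)/4$, we have
\[
z_2\ge9/8-y/4-\beta .
\]
Both alternatives at $j=1$ give $z_1\le\beta-y$. Both also give $z_1\le\frac7{12}(\beta-y)$. For the first, use $\frac{12}7z_1\le z_1+z_1^+\le\beta-y$. For the second, use $z_1\le\beta-\frac23-\frac23y$ and $\beta<1$.

If the first alternative holds at $j=2$, then $2z_2\le\beta+\min(z_1,0)\le\beta+z_1/2$. So $z_2\le3\beta/4-y/4$, and $\beta\ge9/14$. If the second holds, then
\[
z_2\le z_1+\beta-\frac{2-y}3\le\frac{19}{12}\beta-\frac23-\frac y4,
\]
so $\beta\ge43/62>9/14$.
\end{proof}

For $k\le3$ we have $2\phi_y\ge(k-1-y)^+/3$. So $c_y(z_{j-1},z_j)\le\beta$ implies \eqref{eq:relaxed}, and the lemma gives $\beta_2\ge3/4$ and $\beta_3\ge9/14$. Equality is attained by $y=z_1=1/4$ for $k=2$, and by $y=9/14$, $z_1=0$, $z_2=9/28$ for $k=3$.

Let $k\ge3$. Given $0<\beta<1$ and $1\le r\le k-1$, take $y=(k-r-1)\beta$. Consider the path that makes $k-r-1$ moves of length $\beta$ to reach $0$, one move to $\beta/2$, and $r$ equal moves to $1/2$. The first $k-r$ moves cost at most $\beta$ each, and the others cost at most
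\begin{equation}\label{eq:tail}
\frac{1-\beta}{2r}+2\phi_y(1/2).
\end{equation}
For $\beta=2/3$ and $r=1$ we have $y\ge(k-1)/4$, hence $\phi_y(1/2)\le1/4$. So $\beta_k\le2/3$. Next take $r=\lceil\sqrt{9k/8}\rceil$ and $|\beta-2/5|\le k^{-1/2}$. Then \eqref{eq:tail} equals
\[
\frac{1-\beta}{2r}+\frac23(1-\beta)+\frac{2\beta r}{3k}+O(1/k)=\frac23(1-\beta)+\frac{2\sqrt2}{5\sqrt k}+O(1/k).
\]
This is at most $\beta$ when $\beta=\frac25+\frac{6\sqrt2}{25\sqrt k}+\frac Ck$, with $C$ a sufficiently large constant and $k$ large.

Conversely, let $\beta_k<\beta\le3/4$ and take a path whose costs are all at most $\beta$. Then $y\le k\beta-1/2\le k-1$. Put
\[
\eta=\beta-\frac{2(k-1-y)}{3k-3}\le\beta,\qquad\text{so that}\qquad y=(k-1)\Big(1-\frac32\beta+\frac32\eta\Big).
\]
Let $k-r$ be the last index $j$ with $\bar c(z_{j-1},z_j)\le\beta$, or $0$ if there is none. By \eqref{eq:ramp}, $z_{k-r}\le\beta/2$. Each of the last $r$ moves has length at most $\eta$. Hence
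\[
r\eta\ge(1-\beta)/2>0\qquad\text{and}\qquad y+1/2\le k\beta-r(\beta-\eta).
\]
Eliminating $y$ and $r$ yields
\[
(k-1)\Big(\frac52\beta-1\Big)\ge\frac32(k-1)\eta+\frac{\beta(1-\beta)}{2\eta}-\frac\beta2\ge\sqrt{3(k-1)\beta(1-\beta)}-\frac\beta2 .
\]
Letting $\beta\downarrow\beta_k$ shows that $\beta_k>2/5$. Since $\beta_k=2/5+O(k^{-1/2})$ by the upper bound, the same inequality gives $\beta_k\ge\frac25+\frac{6\sqrt2}{25\sqrt k}-O(1/k)$. \qed

\subsection{Proof of Theorem \ref{th:main} for finite $k$}\label{pf:main}

\emph{Part (a).} Suppose that the procedure of Section \ref{sec:proc} fails. Then along a subsequence there are $f_n$ and $\theta_n$ for which the error exceeds $e_k(n^\beta,f_n)$ with probability bounded away from zero. Apply Lemma \ref{lm:oracle} with $m=n^\beta$ and a fixed $h_0\le2^{-12}$. Pass to a further subsequence on which $h_j=n^{-s_j+o(1)}$, where $0=s_0\le\dots\le s_k<\infty$.

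Since $e_k\ge h_k/4$, no chain in Theorem \ref{th:chain} can have $\alpha>s_k$. In particular $y:=s_k-1/2\ge0$. Put $z_j=s_j-y$, so that $z_0=-y$ and $z_k=1/2$.

Fix $j$ with $z_{j-1}<z_j$, and write $z=z_{j-1}$ and $z'=z_j$. Call the interval of length $h_{j-1}$ in Lemma \ref{lm:oracle} the \emph{window}, and one of its $K_j$ subintervals the \emph{step}. Along a subsequence, $\delta_j=n^{-a+o(1)}$ and $K_j\delta_j=n^{-b+o(1)}$, and the window stays in one of $[0,1/2]$ and $[1/2,1]$. Its drop is at least $K_j\delta_j$. From $1\le K_j\le h_{j-1}/h_j$ and \eqref{eq:feature},
\begin{equation}\label{eq:ab}
0\le b\le a,\qquad a-b\le z'-z,\qquad z'-z+a+b\le\beta .
\end{equation}

\textbf{Claim.} We have $c_y(z,z')\le\beta$, except possibly when $k\le3$ and $3z'\le2\beta$. In that case we still have \eqref{eq:relaxed}.

The claim finishes the proof. Delete the moves of length zero and insert as many at the start of the path, where they cost nothing. For $k\ge4$ we get $\beta\ge\beta_k$ from \eqref{eq:beta}. For $k\le3$, the last move is not exceptional, because $2\beta<3/2$. Lemma \ref{lm:small} then gives $\beta\ge\beta_k$. Either conclusion is a contradiction.

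\emph{Proof of the claim.} If $z'\le a$, then $z\le b$ by \eqref{eq:ab}. Hence $z^++(z')^+\le a+b$ and $c_y(z,z')\le\beta$. This covers windows in $[0,1/2]$, where the Lipschitz condition forces $a\ge s_j\ge z'$. If $b\ge1/3$, then $a+b\ge2\phi_y(z')$, and again $c_y(z,z')\le\beta$. So assume that $z'>a$, that $b<1/3$, and that the window lies in $[1/2,1]$.

Every chain that ends with the step has $\alpha\le y+1/2$. By \eqref{eq:alpha} and $z'\le1/2$, it has $\sigma_{k-1}\le y$ and $\tau\le y+1-z'$. That is,
\begin{equation}\label{eq:constraint}
\sigma_{k-1}\le y-(z'-2a)^+ .
\end{equation}

First use the chain made of $k-1$ copies of the window, followed by the step. It has
\[
\sigma_{k-1}=\min\{y+z-b,\ (k-1)(1-3b)\}.
\]
If the second term attains the minimum, \eqref{eq:constraint} gives
\[
3(k-1)b\ge k-1-y,\qquad 3(k-1)b+2a\ge k-1-y+z' .
\]
In each inequality the coefficient of $b$ is at least that of $a$, and $b\le a$. So both remain true when $a$ and $b$ are replaced by $(a+b)/2$. Hence $a+b\ge2\phi_y(z')$ and $c_y(z,z')\le\beta$.

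Otherwise $z-b\le-(z'-2a)^+$. By \eqref{eq:ab}, this gives $z'+a\le\beta$ and $2z'-a\le\beta$. Thus
\[
3z'\le2\beta\qquad\text{and}\qquad a<\beta/2 .
\]
Suppose that $k\ge3$. Then $\beta<2/3$, so $a<1/3$ and $\beta+a<1$. Use the chain made of $k-2$ copies of the window, followed by two copies of the step. It has
\[
\sigma_{k-1}=\min\{y+z'-a,\ \ y+z-b+1-3a,\ \ (k-2)(1-3b)+1-3a\}.
\]
The first term exceeds $y$. So does the second, because \eqref{eq:ab} bounds it below by $y+(z'-a)+(1-\beta-a)$. The third term must therefore satisfy \eqref{eq:constraint}, which gives
\[
3(k-2)b+3a\ge k-1-y,\qquad 3(k-2)b+5a\ge k-1-y+z' .
\]
For $k\ge4$ the coefficient of $b$ is again the larger one, so $a+b\ge2\phi_y(z')$. For $k=3$ the first inequality gives $a+b\ge(k-1-y)^+/3$, and hence \eqref{eq:relaxed}.

Finally let $k=2$. If $a<1/3$, the chain made of two copies of the step has $\sigma_1=\min\{y+z'-a,\,1-3a\}\le y$, so $3a\ge1-y$. The last inequality also holds if $a\ge1/3$. This gives \eqref{eq:relaxed} and proves the claim.

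\medskip\noindent\emph{Part (b).} Choose $y$ and a path in \eqref{eq:beta} whose costs are all less than $\beta$. By continuity, we may raise $z_k$ to $1/2+2\eta$, for some $\eta>0$, and keep this property. Call $j$ a \emph{ramp stage} if $\bar c(z_{j-1},z_j)<\beta$. Any other $j$ has $2\phi_y(z_j)<z_{j-1}^++z_j^+$, and so $\phi_y(z_j)<z_j$. For such $j$ we can choose $b_j$ with
\[
\phi_y(z_j)<b_j<\min(z_j,1/2),\qquad z_j-z_{j-1}+2b_j<\beta .
\]
Apply Theorem \ref{th:hide} to these pairs $(b_j,z_j)$, and put $h_j=n^{-y-z_j}$. Since $n^\eta h_k=o(\Delta)$, it suffices to show that $e_k(n^\beta,f)\le Ch_k$ uniformly over $f\in\mathcal G_n$.

We show by induction that, with probability $1-o(1)$, the oracle knows $\theta$ to within $Ch_j$ after stage $j$. This is trivial for $j=0$, because $h_0=1$. At stage $j$ the oracle selects an interval $J\subset[1/2,1]$ with $|J|\le2^{-12}$ and drop at least $H$. It knows to within $Ch_{j-1}$ where each half-axis meets the radii in $J$. On each axis it runs a round with $\lfloor n^\beta/(2dk)\rfloor$ points per sign, with uniform densities around these positions and a sufficiently large fixed $A$. The round has intensity
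\[
D=n^{\beta+o(1)}/\max(h_{j-1},|J|)
\]
at the image of $J$. By enlarging or subdividing the intervals in the definition of $\mathcal G_n$, the oracle can choose $J$ as follows.
\begin{itemize}
\item If $j$ is not a ramp stage, take $|J|\asymp h_j$ and $H\asymp n^{-b_j}$. Then $D|J|H^2=n^{\beta-(z_j-z_{j-1})-2b_j+o(1)}\to\infty$.
\item If $j$ is a ramp stage with $z_j\le0$, take $|J|\asymp h_j$ and $H\asymp1$. Then $D|J|H^2=n^{\beta-(z_j-z_{j-1})+o(1)}\to\infty$.
\item If $j$ is a ramp stage with $z_j>0$, take $|J|\asymp n^{-y}$ and $H\asymp1$. Then $D|J|H^2=n^{\beta+\min(z_{j-1},0)+o(1)}\ge n^{2z_j}$, by \eqref{eq:ramp}.
\end{itemize}
In each case, Lemma \ref{lm:compare} gives error at most $Ch_j$ in every coordinate. \qed

\subsection{Proof of Theorem \ref{th:main} for $k=\infty$}\label{pf:seq}

\emph{Bisection at level $u$} on a flank means the following step, repeated. Average several responses at the midpoint of the current bracket. Keep the right half if the average is at least $u$, and the left half otherwise.

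\medskip\noindent\emph{Part (a).} Let $m=n^\beta$ and $h=e_\infty(m,f)$. We need two facts.

First, $h\ge\exp(-m)$ for large $m$. To see this, let $\theta$ be uniform on a segment of length $1/4$, and let $Q$ be the experiment with zero means. Then $\KL(P,Q)\le m/2$, while $Q(|\hat\theta-\theta|\le x)\le8x$. Now apply \eqref{eq:fano}.

Second, some interval in $[1/2,1]$ of length at most $h/(2d)$ has drop at least $c/\sqrt m$. If $h\ge1/(9\sqrt m)$, this follows by subdividing $[1/2,1]$. Otherwise, by the definition of $h$, some procedure of size $m$ separates two centers at distance $3h$ with total variation distance at least $1/3$. By \eqref{eq:kl}, some interval of length $3h$ then has drop at least $1/(2\sqrt m)$. Its part in $[0,1/2]$ has drop at most $1/(3\sqrt m)$. Subdividing its part in $[1/2,1]$ gives the assertion.

Let $\delta=1/\lceil\sqrt m\log n\rceil$. On each axis, for both flanks and every level $u\in\delta\Z\cap(0,1)$, make $\lceil2m\rceil$ bisection steps starting from $[1/8,2]$. Use $\lceil\delta^{-2}\log^2n\rceil$ responses per step. The total number of observations is $O(m^{5/2}\log^5n)=o(n)$. Let $[x_\pm(u),x'_\pm(u)]$ be the final brackets. Their common length is $\omega\le2\cdot4^{-m}=o(h)$. Estimate the coordinate, again written $\theta$, by
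\[
\hat\theta=\tfrac12\min\{x'_+(u-\delta)-x_-(u):\ u\ge2\delta,\ x_-(u)>1/8\},
\]
or by $0$ if there is no such level.

With probability $1-o(1)$, uniformly in $f$ and $\theta$, all averages are within $\delta/4$ of their means. On this event, every level in the minimum satisfies
\[
\mu_-(x_-(u))\ge u-\delta/4>\mu_+(x'_+(u-\delta)).
\]
So every difference in the minimum exceeds $2\theta$. Let $[r,r']$ be the image of the interval from the second fact. Its drop exceeds $5\delta$, so there is a level with $g(r')+2\delta\le u\le g(r)-\delta$. For this level, $x'_-(u)+\theta>r$ and $x_+(u-\delta)-\theta<r'$. In particular $x_-(u)>1/8$, and
\[
\theta<\hat\theta\le\theta+(r'-r)/2+\omega\le\theta+h/d .
\]
Combining the coordinates proves (a).

\medskip\noindent\emph{Part (b).} Choose $b$ with $1/5<b<\min(\beta,1)/2$. Put $S=\lfloor n^{2b}\rfloor$ and $W=2^{-S}$. Use the random profile of Section \ref{pf:hide} with $p=1$ and $z=\infty$, replacing $n^{-y}$ by $W$ throughout. Thus $M=\lfloor n^b\rfloor$, $B=n\log n/M$, $w=\ell_0W$ and $\Delta=Wn^{-1/2}/\log n=o(w)$.

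Let $P$ and $P_i$ be as before, but now including all responses. Let $E_i$ be the event that some design point has $\big||X|-r_i\big|\le w$. The two experiments coincide until such a point is chosen, so $P_i(E_i)=P(E_i)$.

Let $Q_i$ now replace step $i$ by a jump at a fixed point of cell $i$. For the procedure truncated at $B$ points in that cell, $\KL(P,Q_i)\le B/M^2$. Also $Q_i(E_i)\le2BW$, because under $Q_i$ the point $r_i$ is independent of the data. By \eqref{eq:fano},
\[
P(E_i,\ N_i\le B)\le\frac{B/M^2+\log2}{\log\{1/(2BW)\}}=n^{1-5b+o(1)}+o(1)\to0 .
\]
The average of $P(N_i>B)$ over $i$ is at most $1/\log n$. Hence $T_\iota=0$ with probability tending to one. By \eqref{eq:Sigma} and \eqref{eq:stop}, every procedure has error at least $\Delta/2$ with probability at least $1/2-o(1)$, for one of these profiles and one of the two centers.

The oracle first makes $S$ bisection steps at level $3/4$ on each half-axis, starting from $[1/8,2]$, with $\lceil\log^2n\rceil$ responses per step. Outside the ramp the mean is either $1$ or at most $1/2$. So, with probability $1-o(1)$, every final bracket meets the ramp. Taking the midpoint of the two crossings on each axis locates $\theta$ to within $CW$. The position of the jump on each half-axis is then also known to within $CW$.

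The oracle next makes $\lceil\log_2n\rceil$ bisection steps in these brackets, at the middle level of the jump, with $\lceil M^2\log^2n\rceil$ responses per step. With probability $1-o(1)$, this locates $\theta$ to within $CW/n$. The total cost is $O(n^{2b}\log^3n)=o(n^\beta)$. Thus $e_\infty(n^\beta,f)\le CW/n$ for all these profiles, and (b) holds with $\eta=1/3$. \qed

\end{document}
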